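\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{The smoothness threshold for Bernstein--von Mises theorems\\ for drift vector fields of multi-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
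Inference on a periodic, $s$-H\"older vector field $b$ is studied when one path $(X_t:0\le t\le T)$ of the $d$-dimensional diffusion
\[
dX_t=b(X_t)dt+dW_t
\]
is observed. Nickl and Ray proved nonparametric Bernstein--von Mises theorems for $b$ and for the invariant measure when $d\le3$ and $s$ is sufficiently large. It is shown here that, in any dimension, priors satisfying such a theorem with an efficient posterior mean exist if and only if $s>d/4-1$. One family of priors serves all such $s$, and its posteriors also contract in supremum norm at the minimax rate, up to a prescribed factor that may diverge arbitrarily slowly. The priors come from a fixed point argument, but an explicit estimator with the same efficiency and rate is given too. If $s\le d/4-1$, then every estimator of the spatial average of $b$ is inefficient at a generic drift, and if $s<d/4-1$ the rate $1/\sqrt T$ is lost by a factor of at least $\sqrt{\log T}$.
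\end{abstract}

\tableofcontents

\section{Introduction}

Let $b:\R^d\to\R^d$ be a H\"older continuous, one-periodic vector field, let $W$ be a standard Brownian motion in $\R^d$, and let $X$ solve
\begin{equation}\label{sde}
dX_t=b(X_t)dt+dW_t,\qquad X_0=x_0,\quad t\ge0.
\end{equation}
Taken modulo $\mathbb Z^d$, the process is ergodic with an invariant density $\mu_b$. The statistical task is to estimate $b$ and $\mu_b$ from $X^T=(X_t:0\le t\le T)$ as $T\to\infty$, and to quantify the error. We do not assume that $b$ is a gradient, so $X$ need not be reversible and $\mu_b$ does not determine $b$.

Convergence rates of kernel estimators in multi-dimensional models of this type were found in \cite{DR07,S15}, and adaptive supremum norm rates without reversibility in \cite{AS22}. The work closest to ours is that of Nickl and Ray \cite{NR20}, who use truncated Gaussian wavelet priors tuned to the smoothness $s$ of the true drift. For $d\le4$ and $s>\max(3d/2-1,1)$ they obtain the supremum norm contraction rate $T^{-s/(2s+d)}(\log T)^\delta$, $\delta>5/2$. For $d\le3$ they prove Bernstein--von Mises theorems for $b$ and $\mu_b$ in Besov spaces of negative order, together with efficiency of the posterior mean of $b$. Their conditions entail $s>1,2,4$ for $d=1,2,3$, respectively. Giordano and Ray \cite{GR22,GR25} later treated reversible diffusions in general dimension. The Bernstein--von Mises theorems of \cite{GR25} concern real-valued functionals and, for Gaussian priors, require Sobolev smoothness $s>d$ of the drift. Donsker theorems for the occupation measure are due to Deo \cite{D22}. None of these papers determines for which $d$ and $s$ efficient inference on a general drift is possible.

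We answer this question. The conclusions of the Bernstein--von Mises and efficiency theorems of \cite{NR20} can be attained exactly when
\begin{equation}\label{thr}
s>\frac d4-1 .
\end{equation}
For $d\le4$ this allows every $s>0$. Under \eqref{thr}, Theorem \ref{bvm} provides priors, not depending on $s$, for which the joint posterior of $(b,\mu_b)$ is asymptotically Gaussian with efficient mean and contracts adaptively in supremum norm. Theorem \ref{est} gives an explicit estimator with the corresponding frequentist properties. Theorem \ref{low} shows that when \eqref{thr} fails no method, Bayesian or not, is efficient even for the single number $\int_{[0,1]^d}b_1(x)dx$.

That a \emph{linear} functional should have a smoothness threshold may be unexpected, and a heuristic explanation is as follows. An efficient estimator of $\int b\cdot\phi$ weights the increments $dX_t$ by $\phi/\mu_b$. The density $\mu_b$ is $(s+1)$-smooth, and ignoring its oscillations below a scale $h$ causes a bias of order $h^{2s+1}$, because they are correlated with those of $b$. For $d\ge3$, however, a path of length $T$ visits most cubes of side $h$ only if $Th^{d-2}$ is large. The requirements $h^{2s+1}\ll T^{-1/2}$ and $Th^{d-2}\gg1$ are compatible precisely under \eqref{thr}. Accordingly, the upper bound needs concentration of occupation times almost down to the scale $T^{-1/(d-2)}$. The lower bound uses many scales finer than this one. At each of them we add a random field of mean zero which produces a small net transport, and the sum of these transports conceals a constant shift of the drift.

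Several ingredients are borrowed. The multiscale approach to Bernstein--von Mises theorems is from \cite{CN14}, the analysis of posterior Laplace transforms by shifting the prior is from \cite{C14,CR15}, and the use of the Poisson equation follows \cite{NR20}. Second order bias correction, sample splitting with undersmoothing, and lower bounds by random signs are familiar from the theory of non-linear functionals \cite{BR88,BM95,RLTV08,NeR18}. Spike-and-slab priors were used for multiscale losses in \cite{HRS15,R17}. It was observed in \cite{RBGK14} that a uniformly good estimator forces the posterior to behave well at parameters drawn from the prior. To pass from such an average statement to all parameters we use a finite-dimensional case of Ky Fan's inequality \cite{F72}, in the spirit of Levin's neutral measures \cite{L76}.

\section{Main results}

\subsection{Basic notation and definitions}

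Periodic functions are regarded as functions on $\T^d=\R^d/\mathbb Z^d$. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the $L^p$-norms and the $L^2$-inner product, for scalar and vector fields alike, and $\mu(f)=\int f\,d\mu$. The Sobolev spaces are denoted by $H^t$.

Let $(\varphi_i:i\in\cI_0)$ be the periodised tensor Meyer wavelet basis of $L^2(\T^d)$, which consists of trigonometric polynomials and contains the constant function. The resolution level of $i$ is $|i|\ge0$, and there are $O(2^{ld})$ indices of level $l$. Multiplying by the coordinate vectors gives a basis $(\Phi_i:i\in\cI_1)$ for vector fields. Let $\cI$ be the disjoint union of $\cI_0$ and $\cI_1$, and let $Q_j$ be the $L^2$-projection onto the levels $l\le j$. Then
\begin{equation}\label{wav}
\Big\|\sum_{|i|=l}|\varphi_i|\Big\|_\infty\lesssim2^{ld/2},\quad
\|\varphi_i\|_1\lesssim2^{-|i|d/2},\quad
\|\varphi_i\|_{H^{-1}}\lesssim2^{-|i|},\quad
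\|Q_jf\|_\infty\lesssim\|f\|_\infty .
\end{equation}
If $f$ has wavelet coefficients $f_i$, the Besov norms we need are
\[
\|f\|_{\cC^t}=\sup_i2^{|i|(t+\frac d2)}|f_i|,\quad
\|f\|_{B^t_{1\infty}}=\sup_l2^{l(t-\frac d2)}\sum_{|i|=l}|f_i|,\quad
\|f\|_{B^t_{\infty1}}=\sum_l2^{l(t+\frac d2)}\max_{|i|=l}|f_i| .
\]
For $t>0$, $\cC^t=B^t_{\infty\infty}$ is the H\"older--Zygmund space. It is an algebra, $\|1/f\|_{\cC^t}$ is bounded in terms of $\|f\|_{\cC^t}$ and $\inf f>0$, and
\begin{equation}\label{mult}
\|fg\|_{B^t_{1\infty}}\lesssim\|f\|_{B^t_{1\infty}}\|g\|_{\cC^t}.
\end{equation}
See \cite{M92,ST87} and Chapter 4 of \cite{GN16} for these facts. Our parameter sets are the balls of vector fields
\[
\Theta(s,R)=\{b:\|b\|_{\cC^s}\le R\},\qquad s,R>0,
\]
which are compact for $\|\cdot\|_\infty$. We set
\[
\sigma=\Big(\frac d4-1\Big)_+,\qquad \Lambda=\log T,\qquad \eps_T(s)=(\Lambda/T)^{s/(2s+d)} .
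\]
The law of $Z$ is $\cL(Z)$. For laws on a separable Banach space $E$, $\cW_E(\tau,\tau')$ is the supremum of $|\int F\,d(\tau-\tau')|$ over $1$-Lipschitz $F:E\to\R$. This Wasserstein distance dominates both the bounded Lipschitz metric and the distance between the means. Constants in $\lesssim$ and $\simeq$ may depend on $d,s,R$.

\subsection{The periodic model; likelihood, posterior and limit law}\label{model}

For $b\in\cC^s$, $s>0$, equation \eqref{sde} has a weak solution which is unique in law. Let $P_b$ be the law of $X^T$. The starting point $x_0$ is fixed, and $E^x$ denotes expectation for a start at $x$. By Girsanov's theorem, $P_b$ has the density
\[
p_b=e^{\ell_T(b)},\qquad \ell_T(b)=\int_0^Tb(X_t)\cdot dX_t-\frac12\int_0^T|b(X_t)|^2dt,
\]
with respect to Wiener measure. A prior $\Pi$ yields the posterior $d\Pi(b|X^T)\propto p_b\,d\Pi(b)$. The score at $b$ in the direction $\psi$ is
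\[
S_b(\psi)=\frac1{\sqrt T}\int_0^T\psi(X_t)\cdot\big(dX_t-b(X_t)dt\big).
\]

Let $L_b=\frac12\Delta+b\cdot\nabla$ be the generator. For $f\in\cC^s$ let $u_f^b$ solve
\begin{equation}\label{poisson}
L_bu=-(f-\mu_b(f)),\qquad\mu_b(u)=0 .
\end{equation}
The properties of $\mu_b$ and $u^b_f$ that we use are collected in Lemma \ref{pde} in the Appendix. We describe the pair $(b,\mu_b)$ by coordinates $\theta(b)=(\theta_i(b):i\in\cI)$, with associated directions $\psi_i^b$:
\begin{equation}\label{coord}
\begin{aligned}
\theta_i(b)&=\langle b,\Phi_i\rangle,&\psi_i^b&=\Phi_i/\mu_b,&&i\in\cI_1,\\
\theta_i(b)&=2^{|i|}\langle\mu_b,\varphi_i\rangle,\qquad&\psi_i^b&=2^{|i|}\nabla u^b_{\varphi_i},\qquad&&i\in\cI_0 .
\end{aligned}
\end{equation}
Let $\cN_b$ be the law of the centred Gaussian sequence with covariance $\Gamma^b_{ik}=\mu_b(\psi_i^b\cdot\psi_k^b)$. Its variances are bounded by Lemma \ref{pde}, so it is carried by the separable Banach space $\cM$ of sequences with
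\[
\|x\|_{\cM}=\sum_{l\ge0}(1+l)^{-3}\max_{|i|=l}|x_i|<\infty .
\]
For every $\rho>d/2$ the map $x\mapsto\big(\sum_{\cI_1}x_i\Phi_i,\ \sum_{\cI_0}2^{-|i|}x_i\varphi_i\big)$ is bounded and linear from $\cM$ to
\[
\B_\rho=B^{-\rho}_{\infty1}(\T^d;\R^d)\times B^{1-\rho}_{\infty1}(\T^d),
\]
and it sends $\theta(b)$ to $(b,\mu_b)$. We denote the image of $\cN_b$ by $\cN_b$ again, and we prove all limit theorems in $\cM$.

Tested against a field $\phi$, the first component of $\cN_b$ has variance $\int|\phi|^2/\mu_b$. Tested against a function $g$, the second has variance $\mu_b(|\nabla u^b_g|^2)$. These are the information bounds identified in Section 2.5 of \cite{NR20}. Since $B^{-t}_{\infty1}$ embeds into $(B^t_{1\infty})^*$, and $B^0_{\infty1}$ into $C(\T^d)$, convergence in all $\B_\rho$, $\rho>d/2$, implies convergence in each of the spaces used in Theorems 3--6 of that paper.

\subsection{Contraction rates and Bernstein--von Mises theorems in any dimension}

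\begin{theorem}\label{bvm}
Let $d\ge1$ and let $M_T\to\infty$ be given. There exist priors $\Pi_T$, depending only on $d$, $x_0$ and $(M_T)$, with the following property. Write $\hat b_T$ and $\hat\mu_T$ for the posterior means of $b$ and $\mu_b$. For all $s>\sigma$, $R>0$ and $\rho>d/2$, uniformly in $b_0\in\Theta(s,R)$ as $T\to\infty$,
\begin{enumerate}
\item[(i)] $\Pi_T\big(b:\|b-b_0\|_\infty>M_T\eps_T(s)\,\big|\,X^T\big)\to^{P_{b_0}}0$;
\item[(ii)] $\cW_{\B_\rho}\Big(\cL\big(\sqrt T(b-\hat b_T,\ \mu_b-\hat\mu_T)\,\big|\,X^T\big),\ \cN_{b_0}\Big)\to^{P_{b_0}}0$;
\item[(iii)] $\sqrt T(\hat b_T-b_0,\ \hat\mu_T-\mu_{b_0})\to^d\cN_{b_0}$ in $\B_\rho$.
\end{enumerate}
\end{theorem}

Uniformity in (iii) refers to the bounded Lipschitz metric. Compared with \cite{NR20}, the restrictions on $d$ disappear, the smoothness condition is the weakest possible, $s$ need not be known, and the logarithmic factor in (i) is that of the usual minimax rate, up to $M_T$.

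The priors are different from those of \cite{NR20}, and we make no claim about Gaussian priors. Each $\Pi_T$ is a probability measure that does not depend on the data, and it is updated with the exact likelihood. It is a finite mixture of truncated spike-and-slab series priors. The mixture weights are a Brouwer fixed point, and we have no efficient way to compute them. Note also that $M_T$ is fixed before the prior is chosen.

\subsection{An explicit efficient estimator}\label{estsec}

Let $T$ be large, $n=T/\Lambda^3$ and $m=\lceil\sqrt\Lambda\rceil$. Let $I,J,K$ be the largest integers such that
\begin{equation}\label{levels}
2^{I(3\sigma+2)},\quad2^{Jd/2},\quad2^{K(2\sigma+1)}\quad\text{are at most}\quad\sqrt T/\Lambda^5 .
\end{equation}
Since $d/2\le2\sigma+2$, we have $I\le J$. The interval $[0,n]$ provides coarse estimates of $\mu_b$ and $b\mu_b$, and the interval $[n,2n]$ a fine estimate of $\mu_b$:
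\begin{gather*}
\bar\mu=\sum_{|i|\le I}\Big(\frac1n\int_0^n\varphi_i(X_t)dt\Big)\varphi_i,\qquad
\bar z=\sum_{|i|\le I}\Big(\frac1n\int_0^n\Phi_i(X_t)\cdot dX_t\Big)\Phi_i,\\
\mu^\sharp=\sum_{|i|\le K}\Big(\frac1n\int_n^{2n}\varphi_i(X_t)dt\Big)\varphi_i .
\end{gather*}
Put $\bar b=\bar z/\bar\mu$ and $\hat w=2/\bar\mu-\mu^\sharp/\bar\mu^2$, both read as zero if $\inf\bar\mu\le0$. The weight $\hat w$ is a Newton step towards $1/\mu_b$. For $|i|\le J$ define
\begin{equation}\label{Y}
\begin{aligned}
Y_i&=\langle\bar b,\Phi_i\rangle+\frac1{T-2n}\int_{2n}^T(\hat w\Phi_i)(X_t)\cdot\big(dX_t-\bar b(X_t)dt\big),\quad&&i\in\cI_1,\\
Y_i&=\frac{2^{|i|}}T\int_0^T\varphi_i(X_t)dt,&&i\in\cI_0,
\end{aligned}
\end{equation}
and let $Y_i=0$ for $|i|>J$. Finally we apply hard thresholding \cite{DJKP95} at $\tau_T=\min(M_T,\log\Lambda)\sqrt{\Lambda/T}$:
\[
\tilde b_T=\sum_{i\in\cI_1}Y_i\,1\{|i|\le m\text{ or }|Y_i|>\tau_T\}\,\Phi_i,\qquad
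\tilde\mu_T=\sum_{i\in\cI_0}2^{-|i|}Y_i\varphi_i .
\]
Neither $s$ nor $R$ enters these definitions.

\begin{theorem}\label{est}
Let $d\ge1$, $M_T\to\infty$, $s>\sigma$, $R>0$ and $\rho>d/2$. Uniformly in $b_0\in\Theta(s,R)$,
\[
P_{b_0}\big(\|\tilde b_T-b_0\|_\infty>M_T\eps_T(s)\big)\to0
\quad\text{and}\quad
\sqrt T(\tilde b_T-b_0,\ \tilde\mu_T-\mu_{b_0})\to^d\cN_{b_0}\ \text{ in }\B_\rho .
\]
\end{theorem}

\subsection{Lower bounds}\label{lowsec}

Consider the functional $\Psi(b)=\int_{\T^d}b_1(x)dx$, whose information bound is $\int\mu_b^{-1}dx$. The theorems of \cite{NR20} are stated for a fixed true drift, so we prove a converse for fixed drifts and not only a minimax bound. A subset of $\Theta(s,R)$ is called \emph{meagre} if it is a countable union of sets that are nowhere dense in $(\Theta(s,R),\|\cdot\|_\infty)$. By Baire's theorem its complement is dense.

\begin{theorem}\label{low}
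Let $d\ge5$, $R>0$, and let $\hat\Psi_T=\hat\Psi_T(X^T)$ be arbitrary estimators.
\begin{enumerate}
\item[(i)] If $0<s\le d/4-1$, then the set of $b_0\in\Theta(s,R)$ for which
\[
\sqrt T\big(\hat\Psi_T-\Psi(b_0)\big)\to^dN\Big(0,\int\mu_{b_0}^{-1}dx\Big)\quad\text{under }P_{b_0}
\]
is meagre.
\item[(ii)] If $0<s<d/4-1$, then for some $c=c(d,s,R)>0$ the set of $b_0\in\Theta(s,R)$ for which
\[
P_{b_0}\big(|\hat\Psi_T-\Psi(b_0)|\le c\sqrt{\log T/T}\big)\to1
\]
is meagre.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $d\ge1$, $s,R>0$ and $\rho>d/2$. Priors for which (ii) and (iii) of Theorem \ref{bvm} both hold at every $b_0\in\Theta(s,R)$ exist if and only if $s>d/4-1$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{bvm}. Since $\Psi$ is continuous on $B^{-\rho}_{\infty1}$, necessity follows from Theorem \ref{low}(i) with $\hat\Psi_T=\Psi(\hat b_T)$.
\end{proof}

We do not determine the exact minimax rate for $\Psi$ below the threshold.

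\section{Proofs for Section \ref{estsec}}

\subsection{Concentration inequalities at small scales}

Let $b\in\Theta(s,R)$, $s>0$, and let $(\cF_t)$ be the filtration of $X$. For $g\ge0$, ordering the time variables and applying the Markov property gives Kac's moment bound: for any initial law,
\begin{equation}\label{kac}
E\Big(\int_0^tg(X_r)dr\Big)^p\le p!\;E\int_0^tg(X_r)dr\;\Big(\sup_xE^x\int_0^tg(X_r)dr\Big)^{p-1},\qquad p\in\mathbb N .
\end{equation}
Following Khasminskii \cite{K59}, we measure the size of a function by
\[
\kappa(f)=\sup_xE^x\int_0^1|f(X_r)|dr\le\|f\|_\infty .
\]
For $|i|=l$, \eqref{wav} and Lemma \ref{pde}(i) give $\kappa(\varphi_i)\lesssim\int_0^1\min(2^{ld/2},r^{-d/2}2^{-ld/2})dr$. This is of order at most $2^{-l/2}$, $(1+l)2^{-l}$ and $2^{l(d/2-2)}$ for $d=1$, $d=2$ and $d\ge3$, respectively. In all cases
\begin{equation}\label{kato}
2^l\kappa(\varphi_i)\lesssim\min\big(2^{ld/2},2^{l(2\sigma+1)}\big).
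\end{equation}

\begin{lemma}\label{conc}
Let $t,y\ge1$, let $\psi$ be a bounded vector field and let $f\in\cC^s$. For any starting point, each of the following holds with probability at least $1-4e^{-y}$:
\begin{align}
\Big|\int_0^t\psi(X_r)\cdot dW_r\Big|&\lesssim\|\psi\|_2\sqrt{ty}+\kappa(|\psi|^2)^{1/2}y,\label{c1}\\
\Big|\int_0^t\big(f(X_r)-\mu_b(f)\big)dr\Big|&\lesssim\|f\|_{H^{-1}}\sqrt{ty}+\kappa(f)y.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Put $g=|\psi|^2$, $\lambda=1/(2\kappa(g))$ and $A_k=\int_k^{k+1}g(X_r)dr$. Summing \eqref{kac} over $p$ gives $E^xe^{\lambda A_0}\le1+2\lambda E^xA_0\le2$. The transition densities are bounded at times $r\ge1$, so for $k\ge1$
\[
E[e^{\lambda A_k}|\cF_{k-1}]\le1+2\lambda E[A_k|\cF_{k-1}]\le e^{C\lambda\|g\|_1}.
\]
Iterate this over even and odd $k$ separately and combine the two bounds by the Cauchy--Schwarz inequality. The result is $E\exp(\frac\lambda2\int_0^tg(X_r)dr)\le2e^{C\lambda t\|g\|_1}$. Hence, outside an event of probability $2e^{-y}$, the martingale in \eqref{c1} has quadratic variation at most $v=C(t\|\psi\|_2^2+\kappa(g)y)$. A continuous local martingale $Z$ with $Z_0=0$ satisfies $P(|Z_t|\ge\sqrt{2vy},[Z]_t\le v)\le2e^{-y}$ (\cite{RY99}, p.~153), and \eqref{c1} follows.

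For \eqref{c2} let $u=u_f^b$. By It\^o's formula,
\begin{equation}\label{ito}
\int_0^t\big(f(X_r)-\mu_b(f)\big)dr=u(X_0)-u(X_t)+\int_0^t\nabla u(X_r)\cdot dW_r .
\end{equation}
Lemma \ref{pde}(iii) gives $\|u\|_\infty\lesssim\kappa(f)$ and $\|\nabla u\|_2\lesssim\|f\|_{H^{-1}}$, and $|\mu_b(f)|\le\kappa(f)$ by invariance. Using \eqref{ito} with $t=1$ and \eqref{kac} with $p=2$,
\[
\kappa(|\nabla u|^2)=\sup_xE^x\Big(\int_0^1\nabla u(X_r)\cdot dW_r\Big)^2\lesssim\kappa(f)^2 .
\]
Now apply \eqref{c1} to $\psi=\nabla u$.
\end{proof}

\subsection{A uniform linear expansion}

\begin{proposition}\label{lin}
Let $s>\sigma$ and $R>0$. There are $C,T_0$, depending only on $d,s,R$, such that for $T\ge T_0$ and $b\in\Theta(s,R)$, with $P_b$-probability at least $1-T^{-3}$,
\begin{align}
\max_{|i|\le J}\big|\sqrt T(Y_i-\theta_i(b))-S_b(\psi_i^b)\big|&\le C/\Lambda,\label{lin1}\\
\sup_{i\in\cI}\sqrt T\,|Y_i-\theta_i(b)|&\le C\sqrt\Lambda .\label{lin2}
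\end{align}
\end{proposition}

\begin{proof}
Write $\mu=\mu_b$, $e=b-\bar b$ and $\delta=\sqrt{\Lambda/n}=\Lambda^2/\sqrt T$. By \eqref{levels},
\begin{equation}\label{bal}
2^{I(3\sigma+2)}\delta\simeq2^{Jd/2}\delta\simeq2^{K(2\sigma+1)}\delta\simeq\Lambda^{-3}.
\end{equation}
We apply Lemma \ref{conc} a number of times that is polynomial in $T$, with $y$ a large multiple of $\Lambda$, so that the exceptional events have total probability at most $T^{-3}$. On $[n,2n]$ and $[2n,T]$ it is applied conditionally on the past, by the Markov property. We often use the following consequence of \eqref{bal}:
\begin{itemize}
\item[$(*)$] if $t\ge n$ and the integrand has $L^2$-norm $O(A)$ and supremum norm $O(A2^{Jd/2})$, then the bounds \eqref{c1} and \eqref{c2} are $O(A\sqrt{t\Lambda})$.
\end{itemize}

\emph{Step 1: the preliminary estimates.} By $(*)$ applied to $\Phi_i$ and $\Phi_i\cdot b$, the coefficients of $\bar z-Q_I(b\mu)$ are $O(\delta)$. By \eqref{c2} and \eqref{kato}, the coefficients of level $l$ of $\bar\mu-Q_I\mu$ and of $\mu^\sharp-Q_K\mu$ are $O(2^{-l}\delta)$. Since $b\mu\in\cC^s$, $\mu\in\cC^{s+1}$, $d/2\le2\sigma+2$ and $s>\sigma$, we obtain
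\begin{align*}
\|\bar z-b\mu\|_\infty&\lesssim2^{I(2\sigma+2)}\delta+2^{-Is}\lesssim2^{-I\sigma}\Lambda^{-3},\\
\|\bar\mu-\mu\|_\infty&\lesssim2^{I(2\sigma+1)}\delta+2^{-I(s+1)}\lesssim2^{-I(\sigma+1)}\Lambda^{-3},\\
\|\mu^\sharp-\mu\|_\infty&\lesssim2^{K(2\sigma+1)}\delta+2^{-K}\lesssim\Lambda^{-3}.
\end{align*}
In particular $\bar\mu\simeq1$, and
\begin{equation}\label{pilot}
\|e\|_\infty\lesssim2^{-I\sigma}\Lambda^{-3},\qquad\|\hat w-1/\mu\|_\infty\lesssim\Lambda^{-3}.
\end{equation}
If $\sigma>0$, the coefficient bounds and $2^{I(\sigma+d/2)}\delta\lesssim1$ show that $\bar z$ and $\bar\mu$ are bounded in $\cC^\sigma$. The same then holds for the $\cF_n$-measurable vector field $g=e\mu/\bar\mu^2$.

\emph{Step 2: the terms of first order.} Let $i\in\cI_1$, $|i|\le J$, and put $T'=T-2n$ and $f_i=\hat w\,\Phi_i\cdot e$. From \eqref{Y},
\begin{equation}\label{dec}
Y_i-\theta_i(b)=\frac1{T'}\int_{2n}^T(\hat w\Phi_i)(X_t)\cdot dW_t+\frac1{T'}\int_{2n}^T\big(f_i(X_t)-\mu(f_i)\big)dt+\int\Phi_i\cdot e\,(\hat w\mu-1)dx .
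\end{equation}
By $(*)$ and \eqref{pilot}, the second term is $O(\Lambda^{-5/2}/\sqrt T)$, and so is the error made by replacing $\hat w\Phi_i$ with $\psi_i^b$ in the first. Again by $(*)$, the stochastic integrals of $\psi^b_i$ over $[0,2n]$ and $[0,T]$ are $O(\sqrt T/\Lambda)$ and $O(\sqrt{T\Lambda})$. Since $T/T'=1+O(\Lambda^{-3})$, the first two terms of \eqref{dec} add up to $T^{-1/2}(S_b(\psi_i^b)+O(1/\Lambda))$, and $|S_b(\psi_i^b)|\lesssim\sqrt\Lambda$.

\emph{Step 3: the bias.} The definition of $\hat w$ gives
\[
1-\hat w\mu=(1-\mu/\bar\mu)^2+\mu\bar\mu^{-2}(\mu^\sharp-\mu).
\]
Thus the last term of \eqref{dec} equals $-(B_1+B_2+B_3)$, where
\[
B_1=\int\Phi_i\cdot e\,(1-\mu/\bar\mu)^2dx,\quad
B_2=\langle\Phi_i\cdot g,\mu^\sharp-Q_K\mu\rangle,\quad
B_3=\langle\Phi_i\cdot g,Q_K\mu-\mu\rangle .
\]
By Step 1 and \eqref{levels}, $|B_1|\lesssim2^{-I(3\sigma+2)}\Lambda^{-9}\lesssim\Lambda^{-4}/\sqrt T$.

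Next, $B_2=n^{-1}\int_n^{2n}(f(X_t)-\mu(f))dt$ for the $\cF_n$-measurable function $f=Q_K(\Phi_i\cdot g)$. By \eqref{wav}, $(*)$ applies with $A=\|g\|_\infty\lesssim\Lambda^{-3}$. Hence $|B_2|\lesssim\Lambda^{-3}\delta=\Lambda^{-1}/\sqrt T$.

If $\sigma>0$, then \eqref{mult} gives $\|\Phi_i\cdot g\|_{B^\sigma_{1\infty}}\lesssim2^{|i|(\sigma-d/2)}\le1$, and Parseval's identity yields
\[
|B_3|\lesssim\sum_{l>K}2^{-l(\sigma-d/2)}2^{-l(s+1+d/2)}\lesssim2^{-K(2\sigma+1)}2^{-K(s-\sigma)} .
\]
If $\sigma=0$, the same bound follows from $|B_3|\le\|\Phi_i\cdot g\|_1\|Q_K\mu-\mu\|_\infty$. As $2^{-K(s-\sigma)}$ decays polynomially in $T$, we get $|B_3|\lesssim\Lambda^{-1}/\sqrt T$. This proves both claims for $i\in\cI_1$, $|i|\le J$.

\emph{Step 4: the other coordinates.} Let $i\in\cI_0$, $|i|\le J$. By \eqref{ito}, Lemma \ref{pde}(iii) and \eqref{kato}, the difference in \eqref{lin1} is $O(2^{Jd/2}/\sqrt T)=O(\Lambda^{-5})$, while \eqref{lin2} follows from \eqref{c2} and \eqref{kato}. Finally, for any $i\in\cI$ with $|i|>J$ we have $Y_i=0$ and $\sqrt T|\theta_i(b)|\lesssim\sqrt T2^{-J(s+d/2)}\lesssim1$.
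\end{proof}

Since $\sum_{l>m}(1+l)^{-3}\lesssim1/\Lambda$, on the event of the proposition we have
\begin{equation}\label{linM}
\Big\|\sqrt T(Y-\theta(b))-\big(S_b(\psi_i^b)1\{|i|\le m\}\big)_{i\in\cI}\Big\|_{\cM}\lesssim\Lambda^{-1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{est}}

By compactness, a limit statement holds uniformly over $\Theta(s,R)$ once it holds along all sequences $T\to\infty$ and $b_T\in\Theta(s,R)$ such that $b_T$ converges in $\|\cdot\|_\infty$. The next lemma is applied in this way, here and in Section \ref{bayes}.

\begin{lemma}\label{tight}
Let $b_T\to b$ in $(\Theta(s,R),\|\cdot\|_\infty)$. Let $S^T$ be random elements of $\cM$ whose finite-dimensional distributions converge to those of $\cN_b$, and suppose that $Ee^{c|S_i^T|}\le C2^{C|i|}$ for some $c,C>0$ and all $i,T$. Then $\sup_TE\|S^T\|^2_{\cM}<\infty$ and $\cW_{\cM}(\cL(S^T),\cN_{b_T})\to0$.
\end{lemma}

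\begin{proof}
A union bound gives $E\max_{|i|=l}|S_i^T|^2\lesssim(1+l)^2$. This proves the moment bound, and it shows that deleting all levels above $k$ moves $\cL(S^T)$ by $O(1/k)$ in $\cW_{\cM}$. The same is true of $\cN_b$. On the levels up to $k$, weak convergence and bounded second moments imply Wasserstein convergence. Hence $\cL(S^T)\to\cN_b$ in $\cW_{\cM}$. By Lemma \ref{pde}(iv) the laws $\cN_{b_T}$ satisfy the same hypotheses, so they have the same limit.
\end{proof}

Under $P_{b_T}$ take $S^T_i=S_{b_T}(\psi_i^{b_T})1\{|i|\le m\}$. For $|i|\le m$, Lemma \ref{pde}(iv) gives $\|\psi_i^{b_T}\|_2\lesssim1$ and $\|\psi_i^{b_T}\|_\infty\lesssim\sqrt T$, so \eqref{c1} provides the exponential moments. By \eqref{c2} and Lemma \ref{pde}(iv), the quadratic covariations converge in probability to $\Gamma^b_{ik}$, and the martingale central limit theorem gives the finite-dimensional limits. Lemma \ref{tight} and \eqref{linM} now show that, uniformly in $b_0\in\Theta(s,R)$,
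\begin{equation}\label{clt}
\sqrt T(Y-\theta(b_0))\to^d\cN_{b_0}\quad\text{in }\cM .
\end{equation}
Thresholding changes $\sqrt TY$ by $O(\sqrt T\tau_T/\Lambda)=o(1)$ in $\cM$, which proves the second assertion.

On the event \eqref{lin2} we have $|Y_i-\theta_i(b_0)|\le\tau_T/2$ for all $i$ when $T$ is large. A thresholded coefficient then has error at most $\min(2\tau_T,|\theta_i(b_0)|)$. Therefore
\[
\|\tilde b_T-b_0\|_\infty\lesssim2^{md/2}\tau_T+\sum_l2^{ld/2}\min\big(\tau_T,2^{-l(s+d/2)}\big)\lesssim\tau_T^{2s/(2s+d)}=o(M_T\eps_T(s)),
\]
which proves the first assertion.\qed

\section{Construction of the priors and proof of Theorem \ref{bvm}}\label{bayes}

The prior draws a drift from a finite net and perturbs it at the scale $1/\sqrt T$ in the directions \eqref{coord}. The weights on the net are chosen so that a posterior draw satisfies the expansion of Proposition \ref{lin}, as the true drift does. The perturbation then makes the score in that expansion approximately Gaussian under the posterior.

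The construction involves an integer $q\ge1$. We write $C_q$ for constants depending only on $q$ and $d$. Finitely many times we shall require $T\ge T_q$, where $T_q$ depends only on $q$, $d$ and $(M_T)$. The prior $\Pi_T$ uses the largest $q\le T$ with $T_q\le T$, and is arbitrary if there is none. Thus $q=q(T)\to\infty$.

\subsection{Local perturbations of a net}

Let $s_q=\sigma+1/q$, and let $\cA\subset\Theta(s_q,q)$ be a finite $T^{-1}$-net of $\Theta(s_q,q)$ for $\|\cdot\|_\infty$. Let $\pi=\bigotimes_i\pi_i$ be the law of $h=(h_i:i\in\cI,|i|\le m)$, where $m\ge q$ and
\[
\pi_i=\mathrm{Lap}(q)\ \text{ if }|i|\le q,\qquad
\pi_i=(1-4^{-d|i|})\delta_0+4^{-d|i|}\mathrm{Lap}(1)\ \text{ if }q<|i|\le m .
\]
Here $\mathrm{Lap}(t)$ has density $e^{-|x|/t}/(2t)$. For $a\in\cA$ define
\[
b_{a,h}=a+\frac1{\sqrt T}\sum_{|i|\le m}h_i\psi_i^a,\qquad
S_i(a,h)=S_{b_{a,h}}(\psi_i^a)1\{|i|\le m\},\qquad
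\hat\Gamma_{ik}^a=\frac1T\int_0^T(\psi_i^a\cdot\psi_k^a)(X_t)dt .
\]
The log-likelihood is quadratic, so for all $h$ and $v$
\begin{equation}\label{lan}
\ell_T(b_{a,h+v})-\ell_T(b_{a,h})=v\cdot S(a,h)-\tfrac12v^\top\hat\Gamma^av .
\end{equation}
Let $\bar p_a=\int p_{b_{a,h}}\pi(dh)$. The event that $h_i=0$ for all $|i|>q$ has $\pi$-probability bounded away from zero. Conditionally on it, \eqref{lan} shows that $\ell_T(b_{a,h})-\ell_T(a)$ has $\pi$-mean $-q^2\sum_{|i|\le q}\hat\Gamma^a_{ii}$, which is at least $-C_q$ by Lemma \ref{pde}(iv). Jensen's inequality gives the pathwise bound
\begin{equation}\label{dom}
p_a\le C_q\,\bar p_a .
\end{equation}

Let $\cG=\cG(X^T)$ be the set of pairs $(a,h)$ such that, with $b=b_{a,h}$,
\begin{enumerate}
\item[(G1)] $\max_i|h_i|\le\Lambda^2$;
\item[(G2)] \eqref{lin2} holds, with the constant of Proposition \ref{lin} for $\Theta(s_q,q+1)$;
\item[(G3)] $\|\sqrt T(Y-\theta(b))-S(a,h)\|_{\cM}\le1/q$;
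\item[(G4)] $\max_{|i|,|k|\le m}|\hat\Gamma_{ik}^a-\Gamma_{ik}^a|\le1/q$.
\end{enumerate}
By Lemma \ref{pde}(iv) and $m=\lceil\sqrt\Lambda\rceil$, (G1) implies for $T\ge T_q$ that
\begin{equation}\label{close}
b_{a,h}\in\Theta(s_q,q+1),\qquad\|b_{a,h}-a\|_\infty\le\eta_T:=T^{-1/2}\exp(\Lambda^{2/3}).
\end{equation}

\begin{lemma}\label{good}
For $T\ge T_q$ and $a\in\cA$ we have $\int P_{b_{a,h}}\big((a,h)\notin\cG\big)\pi(dh)\le3T^{-3}$.
\end{lemma}

\begin{proof}
Condition (G1) fails with $\pi$-probability at most $C2^{md}e^{-\Lambda^2/q}\le T^{-3}$. Fix $h$ satisfying (G1) and put $b=b_{a,h}$. By \eqref{close} and Proposition \ref{lin}, both (G2) and \eqref{linM}, with a constant $C_q$, hold outside an event of $P_b$-probability $T^{-3}$. Outside a further event of probability $T^{-3}$, Lemmas \ref{conc} and \ref{pde}(iv) give for all $|i|,|k|\le m$
\[
|S_b(\psi_i^a-\psi_i^b)|+|\hat\Gamma_{ik}^a-\mu_b(\psi_i^a\cdot\psi_k^a)|+|\mu_b(\psi_i^a\cdot\psi_k^a)-\Gamma_{ik}^a|\le C_q2^{C_qm}\Lambda\eta_T .
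\]
The right-hand side tends to zero for fixed $q$, so (G3) and (G4) hold for $T\ge T_q$.
\end{proof}

\subsection{Choice of the mixture weights}

Put $r_j=\sqrt{2^{jd}\Lambda/T}$. For $a\in\cA$ let $j(a)$ be the least $j\ge0$ with $\|a-Q_ja\|_\infty\le r_j$. Since $\|a-Q_ja\|_\infty\le C_q2^{-js_q}$, for $T\ge T_q$ we have
\begin{equation}\label{ja}
r_{j(a)}\le C_q\eps_T(s_q),\qquad2^{j(a)}\le T .
\end{equation}
Given a probability vector $\nu$ on $\cA$, let $\Pi^\nu$ be the prior for $(a,h)$ proportional to $\nu_a2^{-j(a)}\pi(dh)$. The factor $2^{-j(a)}$ penalises rough drifts and is responsible for adaptation. The posterior is
\[
\Pi^\nu(a,dh|X^T)=D_\nu^{-1}\,\nu_a2^{-j(a)}p_{b_{a,h}}\pi(dh),\qquad D_\nu=\sum_a\nu_a2^{-j(a)}\bar p_a .
\]

\begin{lemma}\label{fix}
For $T\ge T_q$ there exists $\nu$ such that for every $c\in\cA$
\[
H_c(\nu):=E_c\int\Big(T\,1_{\cG^c}(a,h)+2^{(j(a)-j(c))/2}\Big)d\Pi^\nu(a,h|X^T)\le C_q ,
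\]
where $E_c$ is expectation under $P_c$ and $\cG^c$ is the complement of $\cG$.
\end{lemma}

\begin{proof}
We first show that $\sum_c\nu_cH_c(\nu)\le C_q$ for every $\nu$. By \eqref{dom} and \eqref{ja},
\[
\sum_c\nu_cp_c\le C_qTD_\nu,\qquad\sum_{c:\,j(c)=j}\nu_cp_c\le C_q2^jD_\nu .
\]
Write each $E_c$ as an integral against Wiener measure, so that $D_\nu$ cancels. By the first inequality and Lemma \ref{good}, the first summand of $H_c$ contributes at most
\[
C_qT^2\sum_a\nu_a\int P_{b_{a,h}}\big((a,h)\notin\cG\big)\pi(dh)\le C_q .
\]
In the second summand, the terms with $j(a)\le j(c)$ contribute at most one. By the second inequality, and because $\bar p_a$ is a probability density, the others contribute at most
\[
C_q\sum_a\nu_a\sum_{j<j(a)}2^{j-j(a)}\,2^{(j(a)-j)/2}\le3C_q .
\]

Let $C_q^*$ be the bound just obtained for $\sum_c\nu_cH_c(\nu)$. By dominated convergence each $H_c$ is continuous on the simplex. As in \cite{N51}, set $g_c=(H_c-C_q^*)_+$ and consider the map
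\[
\nu\mapsto\Big(\frac{\nu_c+g_c(\nu)}{1+\sum_{c'}g_{c'}(\nu)}\Big)_{c\in\cA}.
\]
By Brouwer's theorem it has a fixed point $\nu$, at which $g_c(\nu)=\nu_c\sum_{c'}g_{c'}(\nu)$. If the last sum were positive, then $H_c(\nu)>C_q^*$ for all $c$ with $\nu_c>0$, contradicting the bound on the average. So all $g_c(\nu)$ vanish.
\end{proof}

Fix this $\nu$. \emph{We define $\Pi_T$ to be the law of $b_{a,h}$ when $(a,h)$ is drawn from $\Pi^\nu$ conditioned on} (G1). Condition (G1) does not involve the data. The posterior $\Pi_T(\cdot|X^T)$ is therefore the image of $\Pi^\nu(\cdot|X^T)$ conditioned on (G1).

\subsection{Change of measure}

Let $E^\nu$ denote expectation under $\Pi^\nu(\cdot|X^T)$.

\begin{lemma}\label{shift}
Almost surely, for every $a$ with $\nu_a>0$, every $v$ supported on $\{|i|\le q\}$ and every $|i|\le m$,
\[
\Big|\log E^\nu\big[e^{v\cdot S(a,h)}\,\big|\,a\big]-\tfrac12v^\top\hat\Gamma^av\Big|\le\frac1q\sum_k|v_k|,
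\qquad
E^\nu\big[e^{|S_i(a,h)|/2}\,\big|\,a\big]\le4^{1+d|i|}e^{1+\hat\Gamma_{ii}^a/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{lan}, for any $v$,
\begin{equation}\label{ratio}
E^\nu\big[e^{v\cdot S(a,h)-v^\top\hat\Gamma^av/2}\,\big|\,a\big]=\bar p_a^{-1}\int p_{b_{a,h+v}}\pi(dh).
\end{equation}
Translating $\mathrm{Lap}(q)$ by $v_k$ multiplies its density by a factor between $e^{-|v_k|/q}$ and $e^{|v_k|/q}$. This gives the first claim.

Let $\upsilon$ be the uniform law on $[-1,1]$. As measures, $\upsilon\le e\,\mathrm{Lap}(1)$ and $\mathrm{Lap}(t)*\upsilon\le e\,\mathrm{Lap}(t)$ for $t\ge1$. Hence $\pi_i*\upsilon\le e4^{d|i|}\pi_i$. Average \eqref{ratio} over vectors $v$ whose only non-zero entry is $v_i\sim\upsilon$. The right-hand side is then at most $e4^{d|i|}$. On the left use $\frac12\int_{-1}^1e^{tx-t^2\gamma/2}dt\ge\frac14e^{|x|/2-\gamma/2}$, valid for $\gamma\ge0$.
\end{proof}

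\subsection{Proof of Theorem \ref{bvm}}

Fix $s>\sigma$ and $R$, and let $T$ be so large that $\Theta(s,R)\subset\Theta(s_q,q)$ for $q=q(T)$. Given $b_0\in\Theta(s,R)$, choose $c\in\cA$ with $\|c-b_0\|_\infty\le1/T$. The Kullback--Leibler divergence between $P_{b_0}$ and $P_c$ is at most $1/(2T)$, so their total variation distance is at most $T^{-1/2}$. Let $\Omega_T$ be the event on which (G2) holds with $b_0$ in place of $b$ and
\begin{equation}\label{Omega}
\Pi^\nu(\cG^c|X^T)\le T^{-3/4},\qquad\Pi^\nu\big(r_{j(a)}>M_T^{1/2}r_{j(c)}\,\big|\,X^T\big)\le1/q .
\end{equation}
By Proposition \ref{lin}, Lemma \ref{fix} and Markov's inequality, for $T\ge T_q$,
\[
1-P_{b_0}(\Omega_T)\le T^{-3}+T^{-1/2}+C_qT^{-1/4}+qC_qM_T^{-1/(2d)}\le1/q .
\]
We work on $\Omega_T$. Conditioning on (G1) changes $\Pi^\nu(\cdot|X^T)$ by at most $T^{-3/4}$ in total variation.

\emph{Part (i).} Let $(a,h)\in\cG$, $b=b_{a,h}$ and $j=\max(j(a),j(c))$. Both $b$ and $b_0$ satisfy (G2), so $\|Q_j(b-b_0)\|_\infty\le C_qr_j$. By \eqref{wav}, \eqref{close} and the definition of $j(\cdot)$, the supremum norm of $(b-b_0)-Q_j(b-b_0)$ is at most a multiple of $\eta_T+r_{j(a)}+r_{j(c)}+1/T$. Thus
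\begin{equation}\label{sup}
\|b-b_0\|_\infty\le C_q\big(r_{j(a)}+r_{j(c)}+\eta_T\big).
\end{equation}
Since $\|c-Q_kc\|_\infty\lesssim2^{-ks}+1/T$ for all $k$, we have $r_{j(c)}\lesssim\eps_T(s)$, with a constant that does not depend on $q$. Also $\eta_T\lesssim\eps_T(s)$. By \eqref{Omega}, outside a set of posterior probability $1/q+2T^{-3/4}$,
\[
\|b-b_0\|_\infty\lesssim C_qM_T^{1/2}\eps_T(s)\le M_T\eps_T(s)/q
\]
for $T\ge T_q$. As $q\to\infty$, this proves (i).

\emph{Parts (ii) and (iii).} Let $\cA'$ be the set of $a$ such that $\nu_a>0$ and $(a,h)\in\cG$ for some $h$. For $a\in\cA'$, \eqref{close}, \eqref{ja} and \eqref{sup} give $\|a-b_0\|_\infty\le C_q\eps_T(s_q)$. By (G4) and Lemma \ref{pde}(iv), for $T\ge T_q$,
\[
\max_{|i|,|k|\le m}|\hat\Gamma_{ik}^a-\Gamma_{ik}^{b_0}|\le1/q+C_q2^{C_qm}\eps_T(s_q)\le2/q .
\]
In particular $\hat\Gamma^a_{ii}\lesssim1$, with a constant that does not depend on $q$. Convergence of Laplace transforms implies weak convergence, so Lemma \ref{shift} verifies the hypotheses of Lemma \ref{tight} for the laws $\cL(S(a,h)|X^T,a)$. It does so along any convergent sequence of true drifts, any data in $\Omega_T$ and any $a\in\cA'$. Hence, uniformly in all three,
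\begin{equation}\label{cond}
\cW_{\cM}\big(\cL(S(a,h)|X^T,a),\cN_{b_0}\big)\to0,\qquad E^\nu\big[\|S(a,h)\|_{\cM}^2\,\big|\,a\big]\lesssim1 .
\end{equation}

Put $\zeta=\sqrt T(Y-\theta(b))$, and let $F$ be $1$-Lipschitz on $\cM$ with $F(0)=0$. Under (G1) we have $\|\zeta\|_{\cM}\le C_q\sqrt T$, by \eqref{close}, Lemma \ref{pde}(ii) and (G2) for $b_0$. Uniformly in $F$ and $b_0$,
\begin{align*}
E^{\Pi_T}[F(\zeta)|X^T]&=E^\nu[F(\zeta)1_{\cG}]+O(C_qT^{-1/4})\\
&=E^\nu[F(S(a,h))1_{\cG}]+O(1/q)\\
&=E^\nu[F(S(a,h))1\{a\in\cA'\}]+O(1/q+T^{-3/8})\\
&=\int F\,d\cN_{b_0}+o(1).
\end{align*}
The first line uses \eqref{Omega}, the second (G3), the third the Cauchy--Schwarz inequality with \eqref{Omega} and \eqref{cond}, and the last \eqref{cond}. So $\cW_{\cM}(\cL(\zeta|X^T),\cN_{b_0})\to0$ uniformly on $\Omega_T$. Since $\cN_{b_0}$ is centred, it follows that
\[
\sqrt T\,\big\|E^{\Pi_T}[\theta(b)|X^T]-Y\big\|_{\cM}\to0\quad\text{uniformly on }\Omega_T .
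\]
We may therefore replace $Y$ by the posterior mean. This gives (ii) by the symmetry of $\cN_{b_0}$, and (iii) by \eqref{clt}.\qed

\section{Proofs for Section \ref{lowsec}}

\subsection{Concealing a constant drift}

Let $d\ge5$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $\|\partial_2\chi\|_2=1$ and set
\[
U=\partial_2\chi,\qquad V=(\partial_2\chi,-\partial_1\chi,0,\dots,0),\qquad\xi=\tfrac12\nabla U+V .
\]
Then $\dv\xi=\frac12\Delta U$ and $\int\xi=0$. Let $F$ be the periodic extension of $U\xi$. Its mean $\bar F=\int UV$ has first coordinate equal to one.

Let $l_0$ be the least integer with $2^{l_0(d-2)}\ge T$, and let $N\in\mathbb N$ and $\vartheta>0$ satisfy $N\vartheta\le1$. In this section $l$ ranges over $l_0\le l<l_0+N$. For $\iota=(l,k)$ with $k\in\{0,\dots,2^l-1\}^d$ define, on $[0,1)^d$ and then periodically,
\[
U_\iota(x)=\sqrt\vartheta\,2^{-l/2}U(2^lx-k),\qquad\xi_\iota(x)=\sqrt\vartheta\,2^{l/2}\xi(2^lx-k),\qquad\xi_\iota^*=\nabla U_\iota-\xi_\iota .
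\]
Again $\dv\xi_\iota=\frac12\Delta U_\iota$, and for fixed $l$ the supports lie in distinct dyadic cubes. Given a smooth $b_*\in\Theta(s,R)$ and signs $\epsilon=(\epsilon_\iota)$, put
\[
b_\epsilon=b_*+\beta+\sum_\iota\epsilon_\iota\xi_\iota,\qquad\beta=-N\vartheta\bar F .
\]
By scaling, and since $N\vartheta\le\sqrt{2^N\vartheta}$,
\begin{equation}\label{size}
\Psi(b_\epsilon)=\Psi(b_*)-N\vartheta,\qquad
\|b_\epsilon-b_*\|_\infty^2\lesssim\vartheta2^{l_0+N},\qquad
\|b_\epsilon-b_*\|_{\cC^s}^2\lesssim\vartheta2^{(l_0+N)(2s+1)} .
\end{equation}
The change in $\Psi$ is thus linear in the number $N$ of scales. The next result shows that the statistical distance grows only like $\sqrt N$.

\begin{proposition}\label{mix}
Let $T\ge2$ and let $\bar P$ be the average of $P_{b_\epsilon}$ over all signs. Then
\[
\sup_A|\bar P(A)-P_{b_*}(A)|\le C_0\Big(\sqrt{NT}\,\vartheta+\sqrt{\vartheta2^{l_0+N}}\Big),
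\]
where $C_0$ depends only on $d,s,R$.
\end{proposition}

\begin{proof}
In Steps 1--3 the process $X$ has drift $b_*$ and is started from $\mu_*=\mu_{b_*}$. For fixed $t$, the reversed process $\check X_r=X_{t-r}$, $0\le r\le t$, is then a diffusion on $\T^d$ whose generator is the $L^2(\mu_*)$-adjoint of $L_{b_*}$ \cite{N58}. That is,
\[
d\check X_r=\check b(\check X_r)dr+d\check W_r,\qquad\check b=\nabla\log\mu_*-b_*,
\]
with $\check W$ a Brownian motion in the filtration of $\check X$. By Lemma \ref{pde}(ii), $\|\check b\|_\infty\lesssim1$.

\emph{Step 1: occupation of small cubes.} If $D$ is a dyadic cube of side $2^{-l}$, $l\ge l_0$, then Lemma \ref{pde}(i) and the choice of $l_0$ give
\begin{equation}\label{cube}
\sup_xE^x\int_0^T1_D(X_r)dr\lesssim\int_0^1\min(1,r^{-d/2}2^{-ld})dr+T2^{-ld}\lesssim4^{-l}.
\end{equation}
Let $D_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$, and define the symmetric kernel $\mathcal K(x,y)=\vartheta\sum_l2^l1\{y\in D_l(x)\}$. Then
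\begin{equation}\label{kern}
\sum_\iota|\xi_\iota(x)|\big(|\xi_\iota(y)|+|\xi_\iota^*(y)|+|U_\iota(y)|\big)\lesssim\mathcal K(x,y).
\end{equation}
The cubes $D_l(x)$ are nested, so $\mathcal K(x,y)^2\lesssim\vartheta^2\sum_l4^l1\{y\in D_l(x)\}$. By \eqref{cube}, and for the second bound also \eqref{kac} and Minkowski's inequality,
\begin{equation}\label{Kb}
E^x\int_0^T\mathcal K(x,X_r)^2dr\lesssim N\vartheta^2,\qquad
E^x\Big(\int_0^T\mathcal K(x,X_r)dr\Big)^2\lesssim\vartheta^2\Big(\sum_l2^{-l}\Big)^2\lesssim\vartheta^2 .
\end{equation}
These bounds hold for the diffusion with drift $\check b$ as well.

Put $Z_\iota=\int_0^T\xi_\iota(X_r)\cdot dW_r$ and $G_\iota=\int_0^T|\xi_\iota(X_r)|^2dr$. By \eqref{cube}, $\sup_xE^xG_{(l,k)}\lesssim\vartheta2^{-l}$, and clearly $\sum_kG_{(l,k)}\lesssim T\vartheta2^l$. Hence \eqref{kac} gives $\sum_\iota EG_\iota^p\lesssim NT\vartheta^p$ for $p=2,3$. The Burkholder--Davis--Gundy and H\"older inequalities then yield
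\begin{equation}\label{mom}
\sum_\iota EZ_\iota^4\lesssim NT\vartheta^2,\qquad\sum_\iota E[Z_\iota^4G_\iota]\lesssim NT\vartheta^3 .
\end{equation}

\emph{Step 2: cancellation of $\beta$.} We claim that
\begin{equation}\label{cancel}
E\int_0^T\Big|\beta+\sum_\iota Z_\iota\xi_\iota(X_t)\Big|^2dt\lesssim NT\vartheta^2 .
\end{equation}
Fix $t$. A Stratonovich integral is a limit of symmetric Riemann sums, so it changes sign under time reversal. Converting to It\^o integrals, and then applying It\^o's formula to $U_\iota(\check X)$, we find
\begin{align*}
\int_0^t\xi_\iota(X_r)\cdot dX_r&=-\int_0^t\xi_\iota(\check X_r)\cdot d\check X_r-\int_0^t\dv\xi_\iota(\check X_r)dr\\
&=U_\iota(X_t)-U_\iota(X_0)+\int_0^t\xi_\iota^*(\check X_r)\cdot d\check X_r .
\end{align*}
Consequently
\begin{equation}\label{rev}
\begin{split}
Z_\iota=U_\iota(X_t)-U_\iota(X_0)&+\int_0^t\xi_\iota^*(\check X_r)\cdot d\check W_r+\int_t^T\xi_\iota(X_r)\cdot dW_r\\
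&+\int_0^t(\xi_\iota^*\cdot\check b-\xi_\iota\cdot b_*)(\check X_r)dr .
\end{split}
\end{equation}
Multiply by $\xi_\iota(X_t)$ and sum over $\iota$. The factor $\xi_\iota(X_t)=\xi_\iota(\check X_0)$ is measurable at the initial time of both stochastic integrals, so it may be taken inside them. By the It\^o isometry, \eqref{kern} and \eqref{Kb}, the sums arising from the three integrals in \eqref{rev} have second moments $O(N\vartheta^2)$. The sum arising from $U_\iota(X_0)$ is $O(\mathcal K(X_0,X_t))$, and by \eqref{Kb} its second moment has integral $O(N\vartheta^2)$ over $t\in[0,T]$. What remains is
\[
\beta+\sum_\iota U_\iota(X_t)\xi_\iota(X_t)=\vartheta\sum_l\big(F(2^lX_t)-\bar F\big).
\]
For $l'>l$, the function $F(2^{l'}\cdot)-\bar F$ has mean zero on each dyadic cube of side $2^{-l'}$, and on such a cube $F(2^l\cdot)$ varies by $O(2^{l-l'})$. The $L^2(\T^d)$-inner product of the summands $l$ and $l'$ is therefore $O(2^{-|l-l'|})$. Since $\mu_*\lesssim1$, the last display has second moment $O(N\vartheta^2)$. This proves \eqref{cancel}.

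\emph{Step 3: the divergence.} With $E_\epsilon$ the average over independent uniform signs, the likelihood ratio of the mixture is
\[
\bar L=E_\epsilon\exp\Big(\beta\cdot W_T+\sum_\iota\epsilon_\iota Z_\iota-\frac12\int_0^T\Big|\beta+\sum_\iota\epsilon_\iota\xi_\iota(X_t)\Big|^2dt\Big).
\]
For a fixed path, tilt the law of $\epsilon$ by $\exp(\sum_\iota\epsilon_\iota Z_\iota)$. The signs remain independent and now have means $\tanh Z_\iota$ and variances at most one. Jensen's inequality under the tilted law gives
\[
\log\bar L\ge\beta\cdot W_T+\sum_\iota\Big(\log\cosh Z_\iota-\frac{G_\iota}2\Big)-\frac12\int_0^T\Big|\beta+\sum_\iota\tanh(Z_\iota)\xi_\iota(X_t)\Big|^2dt .
\]
We use $\log\cosh x\ge x^2/2-x^4/12$, $|x-\tanh x|\le x^2$ and $EZ_\iota^2=EG_\iota$. At each point at most $N$ of the $\xi_\iota$ are non-zero. Hence, by \eqref{mom}, \eqref{cancel} and $N\vartheta\le1$,
\[
-E\log\bar L\le\frac1{12}\sum_\iota EZ_\iota^4+E\int_0^T\Big|\beta+\sum_\iota Z_\iota\xi_\iota(X_t)\Big|^2dt+N\sum_\iota E[Z_\iota^4G_\iota]\lesssim NT\vartheta^2 .
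\]

\emph{Step 4: the starting point.} Let $\mathrm{KL}(x)=-E^x\log\bar L\ge0$ be the Kullback--Leibler divergence for a start at $x$. Step 3 bounds $\mu_*(\mathrm{KL})$. Let $\bar P'$ be the mixture in which the process starts at $x_0$ and has drift $b_*$ on $[0,1]$ and $b_\epsilon$ afterwards. By Girsanov's theorem and Pinsker's inequality, the total variation distance between $\bar P$ and $\bar P'$ is at most $\max_\epsilon\|b_\epsilon-b_*\|_\infty$. By the Markov property, and because divergences increase with the length of observation, the divergence of $P_{b_*}$ from $\bar P'$ is at most $E^{x_0}\mathrm{KL}(X_1)$. By Lemma \ref{pde}(i),(ii) this is $\lesssim\mu_*(\mathrm{KL})\lesssim NT\vartheta^2$. Pinsker's inequality and \eqref{size} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{low}}

We choose $N$, $\vartheta$ and a constant $\alpha>0$ such that, for all large $T$, $N\vartheta\le1$ and
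\begin{equation}\label{choice}
\max_\epsilon\|b_\epsilon-b_*\|_{\cC^s}\le R,\qquad C_0\sqrt{NT}\,\vartheta\le\alpha .
\end{equation}
Note that $2^{l_0(2s+1)}\lesssim T^{(2s+1)/(d-2)}$. The exponent is at most $1/2$ in case (i), and less than $1/2$ in case (ii).

In case (i), the variances $\int\mu_b^{-1}dx$ are bounded over $\Theta(s,R)$. So there is $c_1>0$ such that each limit law gives probability at least $\frac12+2c_1z$ to $(-\infty,z/3]$ for all $0<z\le1$. Fix $N\ge(C_0/c_1)^2$, and take $\vartheta=\eta/\sqrt T$ and $\alpha=c_1N\eta$. By \eqref{size}, \eqref{choice} holds if the constant $\eta\le1/N$ is small enough.

In case (ii), take $N=\lfloor\eta\log T\rfloor$, $\vartheta=\eta/\sqrt{NT}$ and $\alpha=1/4$. Again \eqref{choice} holds for small $\eta$, and $N\vartheta/3\ge c\sqrt{\log T/T}$ for some $c>0$.

In both cases $\vartheta2^{l_0+N}\lesssim2^{-2sl_0}\to0$. For $k\in\mathbb N$ let $\Theta_k$ be the set of $b\in\Theta(s,R)$ such that, for all $T\ge k$,
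\[
P_b\big(\hat\Psi_T-\Psi(b)\le N\vartheta/3\big)\ge\tfrac12+\alpha
\quad\text{and}\quad
P_b\big(\hat\Psi_T-\Psi(b)\ge-N\vartheta/3\big)\ge\tfrac12+\alpha .
\]
The set described in the theorem is contained in $\bigcup_k\Theta_k$, where it suffices to take $k$ large. For fixed $T$ the map $b\mapsto P_b$ is continuous from $\|\cdot\|_\infty$ to total variation, and $\Psi$ is continuous. Both probabilities are therefore upper semicontinuous in $b$, and $\Theta_k$ is closed. It remains to show that $\Theta_k$ has empty interior.

Suppose not. Truncating the wavelet series of an interior point and shrinking it slightly, we find an interior point $b_*$ with finitely many non-zero coefficients and $\|b_*\|_{\cC^s}<R$. It is smooth. By \eqref{size}, $\max_\epsilon\|b_\epsilon-b_*\|_\infty\to0$, so the non-zero coefficients of $b_*$ are changed by $o(1)$. The other coefficients of $b_\epsilon$ are controlled by \eqref{choice}. For large $T$, all $b_\epsilon$ thus lie in $\Theta(s,R)$, and hence in $\Theta_k$.

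Consider $A=\{\hat\Psi_T\ge\Psi(b_*)-N\vartheta/3\}$. We have $P_{b_*}(A)\ge\frac12+\alpha$. Since $\Psi(b_\epsilon)=\Psi(b_*)-N\vartheta$, we also have $P_{b_\epsilon}(A)\le\frac12-\alpha$ for every $\epsilon$. So $P_{b_*}(A)-\bar P(A)\ge2\alpha$, whereas Proposition \ref{mix} and \eqref{choice} bound this difference by $\alpha+o(1)$. This is a contradiction.\qed

\section{Appendix: Elliptic estimates for H\"older drifts}

\begin{lemma}\label{pde}
Let $s,R>0$ and $a,b\in\Theta(s,R)$.
\begin{enumerate}
\item[(i)] The transition densities of $X$ on $\T^d$ satisfy $p_t(x,y)\lesssim\max(1,t^{-d/2})$ and $p_1(x,y)\gtrsim1$. These constants depend only on $d$ and a bound for $\|b\|_\infty$.
\item[(ii)] There is a unique invariant probability density $\mu_b$. It satisfies $\mu_b\simeq1$ and $\|\mu_b\|_{\cC^{s+1}}\lesssim1$.
\item[(iii)] For $f\in\cC^s$, equation \eqref{poisson} has a unique solution $u=u^b_f\in\cC^{s+2}$, and
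\[
\|u\|_\infty\lesssim\kappa(f),\qquad\|u\|_{\cC^{s+2}}\lesssim\|f\|_{\cC^s},\qquad\|\nabla u\|_2\lesssim\|f\|_{H^{-1}} .
\]
\item[(iv)] $\|\mu_a-\mu_b\|_2\lesssim\|a-b\|_\infty$, and for all $i\in\cI$
\[
\|\psi_i^b\|_2\lesssim1,\qquad\|\psi_i^b\|_{\cC^s}\lesssim2^{|i|(s+1+d/2)},\qquad\|\psi_i^a-\psi_i^b\|_2\lesssim2^{|i|d/2}\|a-b\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Aronson's estimates \cite{A68} state that, for $0<t\le1$, the transition density on $\R^d$ lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$, with $C$ depending only on $d$ and a bound for $\|b\|_\infty$. Sum over $\mathbb Z^d$, and use the Chapman--Kolmogorov equation for $t>1$.

(ii) By (i), Doeblin's condition holds. This gives existence and uniqueness, and $\mu_b=\int p_1(x,\cdot)\mu_b(x)dx\simeq1$. Invariance implies $\frac12\Delta\mu_b=\dv(b\mu_b)$ in the sense of distributions, that is,
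\[
\mu_b=1+2\Delta^{-1}\dv(b\mu_b).
\]
The Fourier multiplier $\Delta^{-1}\dv$ is bounded from $L^\infty$ to $\cC^1$ and from $\cC^t$ to $\cC^{t+1}$ \cite{ST87}. So $\mu_b$ is bounded in $\cC^1$, and a bound in $\cC^t$ implies one in $\cC^{\min(s,t)+1}$. Finitely many iterations give the claim.

(iii) The operator $L_b:\cC^{s+2}\to\cC^s$ is a compact perturbation of the isomorphism $\frac12\Delta-1$, so it is Fredholm of index zero. By the strong maximum principle its kernel consists of the constants. Its range is contained in $\{f:\mu_b(f)=0\}$ and has codimension one, so it equals this space. This proves existence and uniqueness.

By It\^o's formula, $u(x)=E^xu(X_1)+E^x\int_0^1f(X_t)dt-\mu_b(f)$. Taking oscillations and using $p_1\gtrsim1$ gives $\operatorname{osc}u\le(1-c)\operatorname{osc}u+2\kappa(f)$ for some $c>0$. Since $\mu_b(u)=0$, the first bound follows. Next,
\[
\|u\|_{\cC^{s+2}}\lesssim\|u\|_\infty+\|\Delta u\|_{\cC^s}\lesssim\|f\|_{\cC^s}+\|u\|_{\cC^{s+1}},
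\]
and the interpolation inequality $\|u\|_{\cC^{s+1}}\le\gamma\|u\|_{\cC^{s+2}}+C_\gamma\|u\|_\infty$, with $\gamma$ small, gives the second bound. Finally, $\mu_b(L_b(u^2))=0$ and $\mu_b(u)=0$ yield
\[
\mu_b(|\nabla u|^2)=2\langle f,u\mu_b\rangle\lesssim\|f\|_{H^{-1}}\|u\mu_b\|_{H^1}\lesssim\|f\|_{H^{-1}}\|\nabla u\|_2 ,
\]
by (ii) and Poincar\'e's inequality. This is the third bound.

(iv) The bounds on $\psi_i^b$ follow from (ii), (iii) and \eqref{wav}. For smooth $f$ put $g=(a-b)\cdot\nabla u_f^b$, so that
\[
L_au_f^b=-(f-\mu_b(f))+g,\qquad\|g\|_2\lesssim\|a-b\|_\infty\|f\|_{H^{-1}} .
\]
Integrating against $\mu_a$ gives $\mu_a(f)-\mu_b(f)=\mu_a(g)$. By duality this proves the bound on $\mu_a-\mu_b$, and hence the bound on $\psi_i^a-\psi_i^b$ for $i\in\cI_1$. It also shows that $u_f^a-u_f^b-u_g^a$ lies in the kernel of $L_a$ and is thus constant. Therefore $\|\nabla(u_f^a-u_f^b)\|_2\lesssim\|g\|_2$, and the choice $f=\varphi_i$ settles the case $i\in\cI_0$.
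\end{proof}

\end{document}
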